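# The cost of multiresolution testing for rare-event hot spots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for spatial clusters of rare events are often accelerated by pruning a tree of regions from the top down. We determine how much this can save, and whether any other search can save more. The data are a Poisson process with a known uniform background of $N$ expected events, plus a bounded, radially decreasing hot spot of known shape and unknown location. Cost is the number of counts evaluated. Let $H(r)$ be the log-number of locations at resolution $r$ minus the information available at that resolution. In every fixed dimension, and at a slowly vanishing significance level, detection costs $N^{o(1)}\exp(\max H)$. The maximum runs over the resolutions passed before $H$ turns negative, with a margin of order $(\log N)^{3/4}$ in that crossing. Pruning attains this cost, and the lower bound covers adaptively chosen counts over arbitrary sets. Two finer results hold on the line. A short detectable hot spot with $A$ excess events, where $\log N\ll A\le N^{1/2-\epsilon}$, costs $(2+o(1))N\log(1/\delta)/A^2$ cumulative counts as the error $\delta$ tends to zero. Locating the profile $c|x|^{-1/2}$ costs $\Theta(\log N)$ interval counts if $c^2>2$, $(\log N)^{1/(c^2-1)+o(1)}$ if $1<c^2\le2$, and more than any power of $\log N$ if $c^2\le 1$.

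## 1 Introduction

Disease-associated rare variants tend to gather in short stretches of a very long genome. Scan statistics look for such stretches by evaluating a likelihood ratio on every window (Kulldorff, 1997; Ionita-Laza et al., 2012). Datta, Banerjee and Dunson (2023) argue that even a linear number of evaluations is too many at this scale. Following the multiresolution ideas of Neill and Moore (2004), they descend a binary tree of regions and discard those that show no difference between cases and controls. They charge a fixed cost for each interval, and attribute the gain to the $O(\log N)$ depth of the tree.

**Motivation** The cost of such a search also depends on how many branches must be kept. A hot spot that is obvious at its own scale can be invisible in the count of a larger region, and pruning that region destroys the power of the test. So how many counts does a powerful test need? Is top-down pruning the best way to choose them? When do $O(\log N)$ counts suffice? We answer these questions for a single hot spot over a known background.

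Sharp detection thresholds are attainable in nearly linear time (Arias-Castro et al., 2005; Walther, 2010; Rivera and Walther, 2013). Below linear cost, the closest work is that of Kovács et al. (2020). From stored cumulative sums, they locate one change point with logarithmically many evaluations, and several with sublinearly many when a minimal spacing is known. Lower bounds for adaptive sensing (Arias-Castro, 2012; Castro, 2014) assume fresh noise in each measurement, whereas all our counts come from one data set. Lower bounds for the needle problem (Lovett and Zhang, 2023) concern a single frequent item with no spatial profile. We know of no earlier result that gives the optimal cost as a function of the shape of the hot spot.

More is known when the data are independent observations on the nodes of a tree. Arias-Castro et al. (2008) find the detection threshold for a planted path. Search costs are studied in sequential decoding (Fano, 1963; Jacobs and Berlekamp, 1967; Jelinek, 1969), in road tracking (Coughlan and Yuille, 2002), and for noisy advice (Boczkowski et al., 2016). Our best-first search is adapted from sequential decoding, and our exponent $c^2-1$ is the counterpart of the Pareto exponent in that theory. In our problem the tree is only a device of the algorithm. Neighboring branches share data, and a lower bound must cover procedures that ignore the tree.

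The main result is a formula for the cost of detecting any bounded, radially decreasing profile (*vide* Section 3). Outside a narrow borderline band, pruning detects whatever the full data can detect. Moreover, no adaptive sequence of weighted burden statistics improves on its cost by more than a factor $N^{o(1)}$. For short hot spots on the line we also find the leading constant. We then study the profile that carries equal information at every scale, and find the signal strength at which logarithmic search begins (*vide* Section 4). Consequences for short and nested clusters follow in Section 5.

## 2 Modeling Framework

Let $\mathcal T$ be a cubic torus of dimension $d$ and volume $N$. Write $B(x,r)$ for a Euclidean ball and $v(r)$ for its volume, and put
$$L=\log N,\qquad \Delta=L^{3/4},\qquad r_0=N^{1/d}/4 .$$
A *profile* is a function $f(x)=F(|x|)$, where $F$ is nonincreasing, $0\le F\le b$, and $F=0$ beyond $r_0$. The profile may depend on $N$, while $d$ and $b$ are fixed. Write $f_\tau=f(\cdot-\tau)$. Constants $C$ do not depend on $N$, and inequalities are claimed for large $N$.

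We observe a Poisson process $Y$ on $\mathcal T$. Its intensity is $1$ under the null law $P_0$, and $1+f_\tau$ under $P_\tau$. On the line, a known background rate becomes uniform when position is measured in expected events. This idealizes the application of Datta et al. (2023), in which about 60,000 controls supply the background for 215 cases. Our lower bounds also hold when an independent control sample is available, since that sample can be simulated.

A *query* returns a weighted burden statistic $\int\psi\,dY$, where $\psi$ is any measurable integer-valued function with $|\psi|\le N$. Ball counts, interval counts and cumulative counts $Y(0,x]$ are special cases. A procedure may be randomized, and may choose each query from the earlier answers. Its *cost* is the largest number of queries it makes on any run. Lower bounds refer to power averaged over uniform $\tau$, and upper bounds hold uniformly in $\tau$.

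Let $A(r)=\int_{B(0,r)}f$. Let $f^{[r]}$ be $f$ with its values on $B(0,r)$ replaced by their average. With $\phi(u)=(1+u)\log(1+u)-u$, define
$$I(r)=\int\phi(f^{[r]}),\qquad H(r)=\log\frac N{v(r)}-I(r),\qquad 1\le r\le r_0 .$$
Thus $I(r)$ is the Kullback–Leibler information available at resolution $r$. It is continuous, and it is nonincreasing by Jensen's inequality. Since $u^2/\{2(1+b)\}\le\phi(u)\le u^2/2$ on $[0,b]$,
$$v(r)F(r)^2\le \frac{A(r)^2}{v(r)}\le\int (f^{[r]})^2\le C I(r).\tag{1}$$

We use three standard facts about Poisson processes.

- For $0\le g\le b$, the likelihood ratio $\Lambda$ of intensity $1+g$ to intensity $1$ satisfies $\log\Lambda=\int\log(1+g)\,dY-\int g$. Under intensity $1+g$, this has mean $\int\phi(g)$ and variance at most $C\int g^2$.
- Two such ratios satisfy $E_0\Lambda\Lambda'=\exp\int gg'$.
- For intensities $\lambda,\lambda'\ge1$, the total variation distance satisfies $\mathrm{TV}^2\le\int(\lambda-\lambda')^2$.

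The pruning test works down to a final radius $w$. Let $r_j=\max(2^{-j}r_0,w)$ for $j=0,\dots,J$, where $J$ is the first index with $r_J=w$. The nodes of level $j$ are the largest dyadic cubes of diameter at most $r_j/L$. With $\gamma=1/L$ and $r=r_j$, define the template
$$g_j(x)=\begin{cases}(1-\gamma)^dA(r)/v(r),&|x|\le r,\\ F\big((1+\gamma)^{k+2}r\big),&(1+\gamma)^kr<|x|\le(1+\gamma)^{k+1}r,\quad k\ge0.\end{cases}$$
A node with center $t$ has score $S_j(t)=\int\log\{1+g_j(x-t)\}\,dY(x)-\int g_j$. Computing it takes $O(L^2)$ ball counts.

> **Algorithm 1: Top-down pruning.** Start with all nodes of level $0$. For $j=0,\dots,J$:
> 1. Keep the current nodes with $S_j\ge I(r_j)-\Delta/2$, and prune the rest.
> 2. If more than $m_j=\exp\{H(r_j)+15\Delta/4\}$ nodes are kept, reject the null and stop.
> 3. Otherwise, if $j<J$, pass to the nodes of level $j+1$ inside the kept nodes.
>
> Accept the null if no level rejects.

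Adding events to $Y$ can only turn acceptance into rejection. Every power guarantee therefore extends to intensities above $1+f_\tau$, including those with several hot spots.

## 3 Theoretical Properties: Cost of Detection

### 3.1 General profiles

**Theorem 1.** *Consider any sequence of profiles and radii $w\in[1,r_0]$, and put $H^*=\max_{w\le r\le r_0}H(r)$.*

*(a) If $H(w)\le-4\Delta$, a test of the form of Algorithm 1 has size at most $e^{-3\Delta}$ and power tending to one. It uses at most $\exp\{\max(H^*,0)+4\Delta\}$ ball counts.*

*(b) If $H\ge-\Delta$ on $[w,r_0]$, every test of size at most $e^{-3\Delta}$ and cost at most $\exp(H^*-\Delta)$ has power tending to zero.*

*(c) Suppose that $I(R)\to0$ and $H\ge\Delta$ on $[w,R]$, for some $R\in[w,r_0]$. Then for every test of cost at most $\exp(H^*-\Delta)$, power minus size tends to zero.*

*If $w=1$, parts (b) and (c) also hold for tests with unrestricted access to $Y$.*

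To read the theorem, follow $H$ from coarse to fine resolutions. The log-cost is the highest value that $H$ reaches before it turns negative. The two bounds match up to $O(\Delta)$ unless $H$, after falling below $-\Delta$, climbs to a new maximum before reaching $-4\Delta$. If $H$ never falls below $-\Delta$, even the full data do not suffice at this level.

The lower bound uses an inequality of Jayram (2009) from communication complexity. We include a proof of the form we need.

**Lemma 2.** *Suppose $k$ players hold independent inputs and send a fixed number of public messages, in a fixed order, from finite alphabets. Each message is a function of the sender's input and the earlier messages. Specify an alternative input law for each player. Let $M$ be the law of the transcript, $M_j$ its law when only player $j$ uses the alternative, and $M_*$ its law when all players do. Then*
$$\mathrm{TV}(M_*,M)\le5\Big\{\sum_j\mathrm{KL}(M_j\|M)\Big\}^{1/2}.$$

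*Proof.* Assume the sum is finite, and take expectations under $M$. Let $\ell_j(t)$ be the likelihood ratio of $M_j$ to $M$ after $t$ messages. The inputs that produce a given partial transcript form a product set. Hence $\ell_j$ changes only when player $j$ speaks, and the likelihood ratio of $M_*$ is $\ell=\prod_j\ell_j$. Using final values, put $\delta=\sum_j(1-E\sqrt{\ell_j})$, which is at most $\frac12\sum_j\mathrm{KL}(M_j\|M)$.

Let $T$ be the first time that $\ell>4$ or some $\ell_j<1/4$, or the final time if neither occurs. For $t\le T$ put $\Gamma_t=1-E\{\sqrt{\ell(t)/\ell(t-1)}\mid\text{past}\}\ge0$. If $j(t)$ is the speaker at time $t$, then
$$1-E\sqrt{\ell(T)}=E\sum_{t\le T}\sqrt{\ell(t-1)}\,\Gamma_t\le4E\sum_{t\le T}\sqrt{\ell_{j(t)}(t-1)}\,\Gamma_t=4\sum_j\Big\{1-E\sqrt{\ell_j(T)}\Big\}\le4\delta .$$
The last step holds because $\sqrt{\ell_j}$ is a supermartingale.

Every likelihood ratio satisfies $E(\sqrt\ell-1)^2=2(1-E\sqrt\ell)$. Markov's inequality therefore bounds the probability of stopping early by $16\delta$. The laws stopped at $T$ are within $\sqrt{8\delta}$ in total variation. Thus $\mathrm{TV}(M_*,M)\le\min(1,16\delta)+\sqrt{8\delta}\le7\sqrt\delta$. ∎

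*Proof of Theorem 1(a).* Increase $w$ to the largest radius with $H(w)\le-4\Delta$. If this is $r_0$, scale $f$ down until equality holds, as the monotonicity of the test allows. We may therefore assume $H(w)=-4\Delta$, so that $I(r_j)\le2L$ for all $j$.

Level $j$ has at most $CL^dN/v(r_j)$ nodes, and $E_0e^{S_j(t)}=1$. By Markov's inequality, the null expectation of the number kept is at most $CL^de^{H(r_j)+\Delta/2}$. There are $O(L)$ levels, so the size is at most $CL^{d+1}e^{-13\Delta/4}\le e^{-3\Delta}$. At most $CL^d+2^d\sum_jm_j$ scores are computed, which gives the cost bound.

Now let $t$ be the center of the level-$j$ node containing $\tau$, and write $r=r_j$. Then $|t-\tau|\le\gamma r$. On each shell around $t$ we have $f_\tau\ge g_j(\cdot-t)$. The central ball carries excess at least $A((1-\gamma)r)\ge(1-\gamma)^dA(r)$. Hence $S_j(t)$ under $P_\tau$ stochastically dominates $S_j(t)$ under intensity $1+g_j(\cdot-t)$. Also,
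$$(1-\gamma)^df^{[r]}\big((1+\gamma)^2x\big)\le g_j(x)\le f^{[r]}(x).$$
Since $\phi(u)/u^2$ is decreasing, $\int\phi(g_j)\ge(1-C\gamma)I(r)\ge I(r)-C$.

A Poisson integral of a nonnegative function has a sub-Gaussian lower tail, with parameter equal to its variance. Here the variance is $O(L)$. The node therefore fails its threshold with probability at most $\exp\{-\Delta^2/(CL)\}$. With probability tending to one, it passes at all levels. Since $m_J<1$, the test then rejects. ∎

*Proof of Theorem 1(b) and (c).* Let $Q$ be the cost, and assume $Q\ge1$. Choose $r\ge w$ with $H(r)\ge H^*-o(1)$. In case (c) we can take $r\le R$, because $H\le H(R)+I(R)$ on $[R,r_0]$. Since $H^*\ge\Delta$, we have $I(r)\le2L$ and $v(r)\le2Ne^{-\Delta}$.

Partition $\mathcal T$ into congruent cubes $U$ of diameter $s\in[rL^7,2rL^7]$ and volume $\sigma$. Let $Z=(Z_U)$ be their counts, and let $\bar f_\tau$ be $f_\tau$ averaged over each cube. Let $\tilde P_\tau$ be the law with intensity $1+\bar f_\tau$. Its likelihood ratio $\Lambda_\tau$ to $P_0$ is a function of $Z$. We first show that no test detects the averaged alternative. We then show that $Q$ queries cannot tell it from the true alternative.

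*Step 1: the coarse counts.* We use a truncated second moment, as in the theory of multiplicative chaos (Berestycki, 2017). Let $V_u$ be the union of the cubes meeting $B(\tau,u)$. Let $\Lambda_\tau^u$ be the factor of $\Lambda_\tau$ that comes from outside $V_u$. If $B(\tau,r)$ lies in one cube, let $G_\tau$ be the event
$$\log\Lambda_\tau\le I(r)+\Delta/2,\qquad \log\Lambda^u_\tau\le I(u)+\Delta/2\quad\text{for all }u\in\{s,2s,4s,\dots\},\ u\le r_0 .$$
For the remaining $\tau$, which form a fraction $O(L^{-7})$, let $G_\tau$ be empty.

In the first case, Jensen's inequality bounds the $\tilde P_\tau$-means of these log ratios by $I(r)$ and $I(u)$. They are partial sums of independent terms with total variance $O(L)$. Kolmogorov's inequality gives $\tilde P_\tau(G_\tau^c)\le CL/\Delta^2$. Hence $\bar\Lambda=N^{-1}\int\Lambda_\tau1_{G_\tau}\,d\tau$ satisfies $E_0\bar\Lambda\to1$, and
$$E_0\bar\Lambda^2\le N^{-2}\iint E_0[\Lambda_\tau1_{G_\tau}\Lambda_t]\,dt\,d\tau .$$

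Put $D=|t-\tau|$. Pairs with $D<sL^4$ contribute at most $L^Ce^{\Delta/2-H(r)}$, by the first condition in $G_\tau$. Every other pair has $uL^4\le D<2uL^4$ for one of the listed radii $u$. For such a pair, (1) gives
$$\int_{V_u}\bar f_\tau\bar f_t\le A(2u)F(D/2)\le CL(u/D)^{d/2}=o(1).$$
Bound $\Lambda^u_\tau$ using $G_\tau$, and use the independence of the counts inside and outside $V_u$. This gives $E_0[\Lambda_\tau1_{G_\tau}\Lambda_t]\le2e^{I(u)+\Delta/2}$. The pairs belonging to $u$ thus contribute at most $L^Ce^{\Delta/2-H(u)}$.

In case (b) we obtain $E_0\bar\Lambda^2\le e^{2\Delta}$. By the Cauchy–Schwarz inequality, a test of size at most $e^{-3\Delta}$ has average power $o(1)$ against $\tilde P_\tau$.

In case (c), the pairs with $D<sL^4$ or $u\le R$ contribute $o(1)$. For the others, split $\mathcal T$ into the cubes meeting $B(\tau,D/4)$, those meeting $B(t,D/4)$, and the rest. By (1) and the Cauchy–Schwarz and Jensen inequalities,
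$$\log E_0\Lambda_\tau\Lambda_t=\int\bar f_\tau\bar f_t\le2A(D/2)F(D/2)+\int_{|x|>D/4}f^2\le CI(R)\to0 .$$
So $E_0(\bar\Lambda-1)^2\to0$. For every test, average power against $\tilde P_\tau$ minus size tends to zero.

When $w=1$, the same argument applies without averaging. Take $r=s=1$, $\bar f_\tau=f_\tau$ and $V_u=B(\tau,u)$, and note that $\int\phi(f)\le I(1)+C\le 2L$. This proves the claim about unrestricted tests.

*Step 2: fine detail far from the center.* Let $K=L^2$ and $V=V_{Ks}\subset B(\tau,2Ks)$. Let $P'_\tau$ have intensity $1+f_\tau$ on $V$ and $1+\bar f_\tau$ elsewhere. Outside $V$, both $f_\tau(x)$ and $\bar f_\tau(x)$ lie between the two values $f^{[r]}((1\pm1/K)(x-\tau))$. Since $(y-z)^2\le y^2-z^2$ for $y\ge z\ge0$,
$$\mathrm{TV}(P_\tau,P'_\tau)^2\le\big\{(1-1/K)^{-d}-(1+1/K)^{-d}\big\}\int(f^{[r]})^2\le C/L .$$

*Step 3: fine detail near the center.* We apply the direct-sum method of Bar-Yossef et al. (2004) and Braverman et al. (2016), conditionally on $Z$. Fix the random seed of the procedure; all bounds are uniform in it.

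The vector $Z$ has the same law under $P'_\tau$ and $\tilde P_\tau$. Call it *regular* if $\sigma/2\le Z_U\le2(1+b)\sigma$ for all $U$. Since $\sigma\ge L^{7d}/C$, this has probability tending to one. Condition on a regular $Z$. Put $A=A(2Ks)$ and $k=\lceil L^{d+1}\sqrt\sigma\rceil$. By (1),
$$A/k\le CL^{-1/2},\qquad k\le\sigma/4,\qquad Ak\le L^Cv(r).\tag{2}$$

Make one slot for each event, and deal the slots of each cube as evenly as possible among $k$ players. Each player holds at least $\sigma/(4k)$ slots in every cube. The players answer each query by announcing their own contributions to it. Let $\Pi$ be the resulting transcript. It determines the decision of the test. It consists of $Qk$ integers of size $O(N^2)$, so its entropy is at most $3QkL$.

Under $\tilde P_\tau$, the position $X_i$ in slot $i$ is uniform on its cube $U(i)$, and the positions are independent. This conditional law does not depend on $\tau$. Let $\mathcal K_i(x)$ be the Kullback–Leibler divergence of the law of $\Pi$ given $X_i=x$ from the law of $\Pi$. Mutual information is superadditive over independent inputs, so
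$$\sum_i\frac1\sigma\int_{U(i)}\mathcal K_i(x)\,dx\le3QkL.\tag{3}$$

Under $P'_\tau$, the events in a cube $U\subset V$ can be generated independently as follows. With probability $\int_Uf_\tau/(\sigma+\int_Uf_\tau)$, an event is *planted* and has density proportional to $f_\tau$. Otherwise it is uniform. The planted events have mean measure at most $2(1+b)f_\tau1_V$. There are more than $k$ of them with probability at most $CA/k$.

When there are at most $k$, assign them to distinct players by a uniformly random injection. Put each in a uniformly chosen slot of its player in the correct cube, and fill the other slots uniformly. The unordered configuration has the required law. A planted event lands in any given slot of its cube with probability at most $4/\sigma$.

Apply Lemma 2 given the planted events and their slots, and then average using Jensen's inequality. Given $Z$, the laws of the decision under $P'_\tau$ and $\tilde P_\tau$ differ in total variation by at most $CA/k+C\sqrt{\delta_\tau(Z)}$, where
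$$\delta_\tau(Z)=\sum_i\frac1\sigma\int_{U(i)\cap B(\tau,2Ks)}f_\tau(x)\,\mathcal K_i(x)\,dx .$$
By (3), $\int\delta_\tau(Z)\,d\tau\le3AQkL$.

Finally, $G_\tau$ is determined by $Z$, and $\Lambda_\tau\le e^{I(r)+\Delta/2}$ on it. Changing measure to $P_0$ and using (2),
$$\frac1N\int\tilde E_\tau\big[\delta_\tau(Z);\,G_\tau,\ Z\text{ regular}\big]\,d\tau\le e^{I(r)+\Delta/2}\,\frac{3AQkL}N\le L^CQ\,e^{\Delta/2-H(r)}\to0 .$$
The excluded events have average probability $o(1)$. The test therefore has the same average power against $P_\tau$ and $\tilde P_\tau$, up to $o(1)$. Step 1 completes the proof. ∎

### 3.2 The leading constant for short hot spots

For a short hot spot on the line, the cost depends only on the expected number of excess events. The test need not know the shape.

**Theorem 3.** *Let $d=1$ and fix $\epsilon\in(0,1)$. Suppose $A/L\to\infty$ and $A^2\le N^{1-\epsilon}$, and put $m=A^2/\{(2+\epsilon)\log(N/A^2)\}$. Consider all intensities $\lambda\ge1$ with $\int_U(\lambda-1)\ge A$ on some interval $U$ of length $m$. Let $Q_N(\delta)$ be the least number of cumulative counts with which a test has size at most $\delta$ and power at least $1-\delta$ against each of them. Then*
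$$Q_N(\delta)=(2+o(1))\,\frac{N\log(1/\delta)}{A^2}\qquad\text{as }N\to\infty\text{ and then }\delta\to0 .$$
*The lower bound already holds against the translates of any one profile with $\int f=A$.*

The constant $2$ in the definition of $m$ is the usual detection threshold for the scan statistic (Arias-Castro et al., 2005; Rivera and Walther, 2013). A scan at the known width $m$ evaluates about $N/m$ windows. For fixed $\delta$, this exceeds $Q_N(\delta)$ by a factor of order $\log N$.

*Proof.* For the lower bound, reveal the total count for free. Then $Q$ queries reveal the counts of at most $Q+1$ intervals $U$ that partition $\mathcal T$. The likelihood ratio of the transcript is $e^{-A}\prod_U(1+\bar f_{\tau,U})^{Y(U)}$, where $\bar f_{\tau,U}$ is the average of $f_\tau$ on $U$. We have
$$\int\bar f_{\tau,U}\,d\tau=A,\qquad \int\bar f_{\tau,U}^{\,2}\,d\tau\le \frac{A^2}{\max(|U|,A/b)}.$$
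Use $\log(1+x)\ge x-x^2/2$ and $E_0Y(\mathcal T)=N$. The laws of the transcript then satisfy
$$\frac1N\int\mathrm{KL}(P_0\|P_\tau)\,d\tau\le\frac{(Q+1)A^2}{2N}\,E_0\sup_U\frac{Y(U)}{\max(|U|,A/b)} ,$$
with the supremum over all intervals.

Since $A/L\to\infty$, Bernstein's inequality and a union bound over a unit grid show that this supremum exceeds any fixed number above $1$ with probability smaller than every power of $1/N$. It is also at most $Y(\mathcal T)$, so its expectation is at most $1+o(1)$. By data processing, the left side is at least $(1-2\delta)\log\{(1-\delta)/\delta\}$. This gives the lower bound. The flat profile of width $m$ belongs to the stated class.

For the upper bound, put $T=\log(1/\delta)$. Fix a small $\gamma>0$ with $(2+\epsilon)(1-\gamma)^2>2(1+2\gamma)$. The test proceeds as follows.

1. From a uniformly random origin, cut $\mathcal T$ into equal cells of length $h_0\sim(1-3\gamma)A^2/(2T)$.
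2. Keep a cell if its count exceeds its length by $\gamma A$. Bisect the kept cells and repeat, down to the first level $j^*$ with $2^{j^*}\ge\sqrt L$.
3. In each cell kept at level $j^*$, query a grid of spacing between $\gamma m/2$ and $\gamma m$. Reject if some grid interval of length at most $(1+2\gamma)m$ has a count exceeding its length by $(1-\gamma)A$.

The test also stops and rejects if it exhausts a budget of $(1+\gamma)N/h_0$ queries.

Under $P_0$, a level-$j$ cell is kept with probability at most $e^{-\gamma^22^jT}$. The expected number of queries after the initial grid is therefore at most
$$\frac N{h_0}\sum_{j\ge0}2^je^{-\gamma^22^jT}+\frac{CN}m\,e^{-\gamma^2T\sqrt L}.$$
For small $\delta$ and large $N$, this is below $\gamma N/(2h_0)$. The number of these queries is a sum of $N/h_0\ge N^\epsilon$ independent terms, each $O(L)$. By Chebyshev's inequality, the budget is exhausted with probability $o(1)$. Since $A/m\to0$, the final scan rejects with probability at most
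$$\frac{CN}m\exp\Big\{-(1-o(1))\frac{(1-\gamma)^2A^2}{2(1+2\gamma)m}\Big\}\to0 .$$

Under an alternative, the interval carrying the excess lies in one level-$j^*$ cell with probability $1-o(1)$. By the Poisson lower-tail bound, its level-$j$ cell fails the threshold with probability at most $e^{-(1+\gamma/2)2^jT}$. These bounds sum to less than $\delta/2$ for small $\delta$. The final scan misses with probability $o(1)$. Letting $\gamma\to0$ finishes the proof. ∎

## 4 Theoretical Properties: Logarithmic Search

Theorem 1 shows that a very cheap search needs information to accumulate about as fast as the tree branches. On the line, the profile that supplies equal information at every scale is
$$f(x)=c\,\max(|x|,1)^{-1/2}\,1\{|x|\le N/4\}.\tag{4}$$
It has $H(r)=(1-c^2)\log(N/r)+O(1)$, which suggests a threshold at $c^2=1$. For locating the hot spot there is a second threshold, at $c^2=2$.

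**Theorem 4.** *Let $d=1$, let $f$ be given by (4), and fix $c>0$ and $\eta,\pi\in(0,1)$. Let $Q_N$ be the least number of interval counts with which some procedure returns a point within $N^\eta$ of a uniform $\tau$ with probability at least $\pi$. Put $Q_N=\infty$ if no procedure does.*

*(a) If $c^2>2$, then $Q_N=\Theta(\log N)$.*

*(b) If $1<c^2\le2$, then $Q_N=(\log N)^{1/(c^2-1)+o(1)}$.*

*(c) If $c^2\le1$, then $Q_N$ eventually exceeds every fixed power of $\log N$.*

In case (b), the cost comes from the worst run of levels on which noise hides the signal. The search below handles such runs by returning to branches that it had set aside.

### 4.1 Upper bound

Assume $c>1$. Fix $p\in(0,1]$ with $p<c^2-1$. It suffices to show that $O(L^{1/p})$ counts achieve any fixed success probability. Choose $s\in(c^{-2},1)$ and $\lambda$ with $sp<\lambda<1-c^{-2}$.

Nodes $a$ are dyadic intervals, with center $t_a$, level $|a|$ and length $h_{|a|}$, where $h_j=2^{-j}N$. Let $J$ be the last level with $h_J\ge L^2$. Let $X_a$ be the count in the left half of $a$ minus the count in its right half, divided by $\sqrt{h_{|a|}}$. Define
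$$\vartheta(u)=c\int_{-1/2}^0|x-u|^{-1/2}dx-c\int_0^{1/2}|x-u|^{-1/2}dx .$$
This function is Hölder continuous of order $1/2$, and $|\vartheta(u)|\le C(1+|u|)^{-3/2}$.

Fix a large constant $K$. Let $\psi=\chi\vartheta$, where $\chi$ is the piecewise linear cutoff equal to $1$ on $[-K/2,K/2]$ and to $0$ outside $[-K,K]$. Write $\vartheta_a(t)=\vartheta((t-t_a)/h_{|a|})$, using signed distance on the circle, and define $\psi_a(t)$ in the same way. With $\beta=\log2$ and $j_0=\lceil\log_2 16K\rceil$, put
$$M_j(t)=\sum_{j_0\le|a|\le j}\psi_a(t)X_a-(c^2+1)\beta j,\qquad\mu(a)=M_{|a|}(t_a).$$
The score $\mu$ is a version of Fano's metric, and plays the role of a log posterior mass.

> **Algorithm 2: Best-first search.** Mark the root. A node is *eligible* if it has not been selected, and its parent is either marked or adjacent to a marked node of the same level.
> 1. Select the eligible node with the largest $\mu$.
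> 2. Mark it and all its ancestors.
> 3. If its level is $J$, return its center. Otherwise repeat.

Every count needed to score an eligible node lies within $O(K)$ cells of a marked node at most two levels above it. With answers stored, the cost is at most a constant times the number of marked nodes.

**Gaussian approximation** By Komlós et al. (1975), a centered unit-rate Poisson process on $[0,T]$ can be coupled with a Brownian motion so that their uniform distance is $O(\log T)$ with probability tending to one. After a time change, $Y(0,x]-\int_0^x(1+f_\tau)$ is uniformly within $O(L)$ of $\int_0^x\sqrt{1+f_\tau}\,d\mathsf B$, for a Brownian motion $\mathsf B$. The martingale $\int_0^x(\sqrt{1+f_\tau}-1)\,d\mathsf B$ has total variance $O(L)$, so its supremum is at most $L$ with probability tending to one.

Consequently, with $h=h_{|a|}$,
$$X_a=\vartheta_a(\tau)+\zeta_a+O\big(Lh^{-1/2}+(h/N)^{1/2}\big),$$
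where the $\zeta_a$ are independent standard normal variables. The error term includes the two truncations in (4). Define $M^*$ and $\mu^*$ by replacing $X_a$ with $\vartheta_a(\tau)+\zeta_a$. Each level contributes $O(K)$ terms, and the errors sum geometrically. So $\max_{|a|\le J}|\mu(a)-\mu^*(a)|\le C$ with probability tending to one.

**Moment bounds** On the real line, let $k(x)=c|x-t|^{-1/2}$, and let $\mathsf E_j$ average over level-$j$ intervals. By scaling, $\|\mathsf E_jk-k1\{|x-t|>h_j\}\|_2\le C$. Parseval's identity for the Haar basis gives
$$\sum_{i<|a|\le j}\vartheta_a(t)^2=\|\mathsf E_{j+1}k-\mathsf E_{i+1}k\|_2^2=2c^2\beta(j-i)+O(1+\sqrt{j-i}).$$
Replacing $\vartheta^2$ by $\psi\vartheta$ or $\psi^2$ lowers the sum by $O(K^{-2})$ per level. The levels below $j_0$ contribute $O(1)$. We have $\lambda(c^2-1-\lambda c^2)>0$. Hence, for large $K$ and some $\epsilon>0$,
$$E\exp[-\lambda\{M^*_j(\tau)-M^*_i(\tau)\}]\le Ce^{-\epsilon(j-i)},\qquad j\ge i.\tag{5}$$

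Next suppose $|t-\tau|>4Kh_{i+1}$. A node $a$ of level $l>i$ with $\psi_a(t)\ne0$ has $|t_a-\tau|>3Kh_{i+1}$, and so $\vartheta_a(\tau)=O(2^{-3(l-i)/2})$. The signal thus adds only $O(1)$ to the mean of $M^*_j(t)-M^*_i(t)$. We also have $1-s(c^2+1)+s^2c^2=(1-s)(1-sc^2)<0$. After decreasing $\epsilon$,
$$2^{j-i}E\exp[s\{M^*_j(t)-M^*_i(t)\}]\le Ce^{-\epsilon(j-i)},\qquad j\ge i.\tag{6}$$

Finally, let $O_i=\sup\{|M_i^*(t)-M_i^*(\tau)|:|t-\tau|\le4Kh_i\}$. On this range, Hölder continuity shows that $M_i^*(t)-M_i^*(t')$ has mean $O(1)$ and variance at most $C|t-t'|/h_i$. By Dudley's entropy bound and Gaussian concentration, each exponential moment of $O_i$ is bounded uniformly in $i$, $\tau$ and $N$.

**Counting the selected nodes** Let $u_k$ be the level-$k$ node containing $\tau$. Let $i(a)$ be the largest $i\le|a|$ with $|t_a-\tau|\le4Kh_i$. Fix an integer $n$ with $2^n>4K+4$.

We claim that when $a$ is selected, some $u_k$ with $k\ge i(a)-n$ is eligible. Put $i=i(a)$ and $i'=\max(i-n,0)$. Since $a$ is eligible, a marked node of level $|a|-1$ lies within $(4K+4)h_i$ of $\tau$. Its ancestor at level $i'$ is marked, and is equal or adjacent to $u_{i'}$. Hence the first unselected node among $u_{i'+1},\dots,u_J$ is eligible. Such a node exists because the search has not stopped.

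Define
$$W_i=\max_{k\ge i-n}\{M_i^*(\tau)-\mu^*(u_k)\},\qquad \Sigma_i=\sum_{a:\,i(a)=i}e^{\epsilon(|a|-i)/2}\,e^{s\{\mu^*(a)-M_i^*(t_a)\}},$$
with all levels between $0$ and $J$. On the approximation event, the claim shows that a selected node with $i(a)=i$ has $\mu^*(a)-M^*_i(t_a)\ge-O_i-W_i-C$. Therefore
$$\sum_{a\text{ selected}}e^{\epsilon(|a|-i(a))/2}\le\mathcal N:=C\sum_{i=0}^Je^{s(O_i+W_i)}\,\Sigma_i.\tag{7}$$

At most $C2^{j-i}$ nodes of level $j$ have $i(a)=i$, so (6) gives $E\Sigma_i\le C$. The variable $\Sigma_i$ involves only those $\zeta_a$ with $|a|>i$ and $|t_a-\tau|>3Kh_{|a|}$. The variable $O_i$ involves only levels up to $i$, and $W_i$ involves only nodes with $|t_a-\tau|\le(K+1)h_{|a|}$. Hence $\Sigma_i$ is independent of $(O_i,W_i)$.

Since $sp<\lambda$, Hölder's inequality and (5) give
$$Ee^{sp(O_i+W_i)}\le\sum_{k\ge i-n}Ee^{sp\{O_i+O_k+M_i^*(\tau)-M_k^*(\tau)\}}\le C .$$
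Here the at most $n$ terms with $k<i$ involve Gaussian increments of bounded mean and variance. As $p\le1$, subadditivity and Jensen's inequality now yield $E\mathcal N^p\le CL$. Thus $\mathcal N=O_P(L^{1/p})$.

The ancestors of a selected node $a$ at levels up to $i(a)$ lie within $O(K)$ cells of $\tau$. There are $O(L)$ such nodes in all. By (7), the other marked nodes number at most $C\mathcal N$. Also by (7), the returned node has $J-i(a)\le(2/\epsilon)\log\mathcal N$. Its distance from $\tau$ is therefore at most $L^C$ with probability tending to one. Stopping the search after a large multiple of $L^{1/p}$ counts proves the upper bounds. ∎

### 4.2 Lower bound

Say that a procedure *hits at radius $R$* if it queries an interval with an endpoint within $R$ of $\tau$. At the price of one more query, successful localization implies a hit at radius $N^\eta$. Let $S_Q(D,R)$ be the supremum of the hitting probability with $Q$ interval counts, when $\tau$ is uniform on a known arc of length $D$.

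Until the first hit, all answers are determined by the count of $B(\tau,R)$ and the events outside it. Hence replacing $f$ by $f^{[R]}$ does not change the hitting probability.

We first show that a single stage of the search can stall. The method is the change of measure behind sphere-packing bounds in coding theory.

**Lemma 5.** *Fix $\kappa,\epsilon>0$ and $s\in(0,1)$ with $sc<1$. Let $Q=\lceil L^\kappa\rceil$ and $\ell=(1+\epsilon)\log Q/(1-s^2c^2)$. Uniformly over $R\ge N^\eta$ with $D=Re^\ell\le N/8$,*
$$1-S_{Q+1}(D,R)\ge\exp\{-(1+o(1))(1-s)^2c^2\ell\}.$$

*Proof.* Center the arc at $0$. Let $\lambda_0=1+f^{[D]}$, $\lambda_1=1+f^{[R]}(\cdot-\tau)$ and $\lambda_s=(1-s)\lambda_0+s\lambda_1$. Write $P^0,P^1,P^s$ for the corresponding joint laws with $\tau$. All three intensities are uniformly $1+o(1)$, and $\|\lambda_1-\lambda_0\|_2=\sqrt{2c^2\ell}+O(1)$.

Under $P^s$, given $\tau$, the variables $\log(dP^s/dP^0)$ and $\log(dP^s/dP^1)$ therefore have variances $O(\ell)$. Their means are $(1+o(1))s^2c^2\ell$ and $(1+o(1))(1-s)^2c^2\ell$.

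Under $P^0$ the data are independent of $\tau$, so $P^0(\text{hit})\le4(Q+1)e^{-\ell}$. Chebyshev's inequality gives
$$P^s(\text{hit})\le o(1)+4(Q+1)e^{-\ell}e^{(1+o(1))s^2c^2\ell}\to0 .$$
A second application gives $P^1(\text{no hit})\ge(1-o(1))\exp\{-(1+o(1))(1-s)^2c^2\ell\}$. ∎

The next lemma shows that the chances of passing successive stages multiply, whatever the order of the queries.

**Lemma 6.** *Let $K=L^4$. If $N^\eta\le R\le D$ and $K^2D\le N/8$, then*
$$S_Q(N,R)\le S_Q(N,2K^2D)\,S_{Q+1}(D,R)+O(L^{-2}).$$

*Proof.* Write $\tau=t+u$, with $t$ uniform on $\mathcal T$ and $u$ independent and uniform on $[-D/2,D/2]$. Put $V=B(t,KD)$ and $W=B(t,K^2D)$. We modify the law of the data twice.

First, replace $f_\tau$ by $f_t$ outside $V$. Since $\int_{V^c}(f_\tau-f_t)^2\le CK^{-2}$, this costs $O(1/K)$ in total variation. The count $n=Y(W\setminus V)$ is now Poisson with mean at least $K^2D$. Given $t$, it is independent of $(u,Y|_V)$.

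Second, put $z=\lfloor2KD\rfloor$. Replace the $n$ events in $W\setminus V$ by $\max\{n+z-Y(V),0\}$ independent events with the same density. Shifting a Poisson variable of mean $\nu$ by an integer $y$ changes its law by at most $|y|/\sqrt\nu$ in total variation. Also, $E|Y(V)-z|\le C\sqrt{KD}$. So this modification costs $O(K^{-1/2})$. Moreover, $Y(W)=n+z$ except with probability $O(K^{-1/2})$.

Let $\mathcal G$ be generated by $t$, $n$, $Y|_{W^c}$ and the random seed. Let $\mathcal E$ be the event that some queried endpoint falls in $W$. Until this happens, the answers depend only on $Y|_{W^c}$ and $Y(W)$. Thus $\mathcal E$ agrees with a $\mathcal G$-measurable event, up to probability $O(K^{-1/2})$.

Given $\mathcal G$, the pair $(u,Y|_V)$ has its original conditional law given $t$. The procedure can be simulated with $Q+1$ interval counts inside $V$. To do so, query $Y(V)$, generate the events in $W\setminus V$, and answer each original query with at most one further count. The conditional probability of a hit at radius $R$ is therefore at most $S_{Q+1}(D,R)$.

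Such a hit implies $\mathcal E$, and $\mathcal E$ implies a hit at radius $2K^2D$. Undoing the two modifications proves the lemma. ∎

*Proof of the lower bounds in Theorem 4.* Apply Lemmas 5 and 6 along the radii $R_j=N^\eta(2L^8e^\ell)^j$. This gives of order $L/\log L$ stages. Hence
$$S_Q(N,N^\eta)\le\big(1-L^{-\kappa(1+\epsilon)\rho(s)-o(1)}\big)^{L/(C\log L)}+o(1),\qquad\rho(s)=\frac{(1-s)^2c^2}{1-s^2c^2}.$$
For small $\epsilon$, the right side tends to zero whenever $\kappa\rho(s)<1$. If $c>1$, the choice $s=c^{-2}$ gives $\rho(s)=c^2-1$, which proves (b). If $c\le1$, then $\rho(s)\to0$ as $s\uparrow1$, which proves (c).

For (a), take $R=N^\eta$ and replace $f$ by $f^{[R]}$. Reveal the total count and the cumulative count at every queried endpoint. We bound the divergence $\mathrm{KL}(P_\tau\|P_0)$ of this transcript by the chain rule. The total count contributes $O(1)$.

Each endpoint splits a cell $U$ of known count into cells $U_1$ and $U_2$, and the split is binomial under both laws. Bounding its divergence by the chi-square divergence for each event gives a contribution of at most
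$$\frac{Y(U)}{|U|}\sum_{i=1}^2\frac1{|U_i|}\Big(\int_{U_i}f^{[R]}(x-\tau)\,dx\Big)^2\le\frac{C\,Y(U)}{\max(|U|,R)}.$$
As in the proof of Theorem 3, the supremum of the last expression over all intervals has bounded expectation. The divergence is therefore at most $CQ$.

Under $P_0$, with $\tau$ uniform and independent of the data, a hit has probability at most $4QR/N$. If it has probability at least $\pi$ under the alternative, data processing gives $\pi\log\{N/(4QR)\}\le CQ+\log2$. Hence $Q\ge L/C$. ∎

## 5 Application to Rare Variant Profiles

We first consider a cluster with few excess events.

**Corollary 7.** *In any fixed dimension, let a profile have total excess $A=\int f$, where $1\le A^2\le N^{1-\epsilon}$ for a fixed $\epsilon>0$. Every test whose power exceeds its size by a fixed positive amount has cost at least $N^{1-o(1)}/A^2$.*

*Proof.* Choose $R$ with $v(R)=A^2L$. Then $I(R)\le A^2/\{2v(R)\}\to0$, and $H(R)=\log(N/A^2)-O(\log L)\ge\Delta$. Apply Theorem 1(c) with $w=R$. ∎

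Polylogarithmic cost therefore requires $N^{1/2-o(1)}$ excess events. A cluster with only polylogarithmically many excess variants costs $N^{1-o(1)}$ queries, however significant it is in its own window.

Pruning helps much more when the signal is nested, as for an enriched protein domain inside an enriched gene. Let $d=1$. Fix $1>\beta_1>\dots>\beta_n>0$ and $a_1,\dots,a_n>0$. With $m_k=N^{\beta_k}$, put
$$f(x)=\sum_{k=1}^n\sqrt{2a_kL/m_k}\;1\{|x|\le m_k/2\},\qquad e_k=1-\beta_k-\sum_{i\le k}a_i .$$

**Corollary 8.** *If every $e_k$ is positive, power minus size tends to zero for every test. If $e_1,\dots,e_{n-1}>0>e_n$, the least cost of a test with vanishing errors is $N^{\kappa+o(1)}$, where*
$$\kappa=\max_{k\le n}\Big(1-\beta_k-\sum_{i<k}a_i\Big).$$

*Proof.* The cross terms and cubic terms in $I$ are polynomially small. Hence, uniformly in $r$,
$$I(r)=L\sum_ka_k\min\{1,m_k/(2r)\}+o(1).$$
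Take $R=m_1L^2$, so that $I(R)\to0$. The first claim is Theorem 1(c) with $w=1$. For the second, apply part (c) with $w=m_nL^2$ and part (a) with $w=m_n/2$. In both cases $H^*=\kappa L+O(\log L)$. ∎

For example, take $(\beta_1,\beta_2)=(0.6,0.2)$ and $(a_1,a_2)=(0.3,0.6)$. Neither layer is detectable alone. Together they are detected with $N^{0.5+o(1)}$ counts, and this exponent is optimal. A scan at the finer scale has $N^{0.8}$ disjoint windows.

## 6 Conclusive remarks

The cost of a multiresolution test is set by the largest gap between location entropy and accumulated information. Outside the borderline band of Theorem 1, top-down pruning attains the optimal exponent among all adaptive procedures built from weighted counts. This supports the design of Datta et al. (2023). Logarithmic depth, however, gives logarithmic cost only when the signal is already present at very coarse scales.

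Several restrictions remain. We count queries, and do not charge for preparing the data. The background is known, and our scores are likelihood-based, so we have not analyzed the Dirichlet process layer of the original method. Algorithms 1 and 2 use the shape of the profile, whereas the test of Theorem 3 uses only bounds on its mass and width. It would be interesting to find the price of adapting to an arbitrary unknown profile. It is also open whether counts over general sets can improve the polylogarithmic exponent in Theorem 4.
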